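# How Long Must a Soft Prompt Be? An Analysis of Prompt Tuning in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Xie and Ma analyzed prompt tuning for a frozen masked language model that computes the conditional probabilities of a Hidden Markov Model (HMM). With $n$ hidden states and an emission matrix of rank $r$, their guarantee uses one soft token and covers certain tasks that involve at most $r$ states. We determine what longer prompts achieve with the same model and the same linear head, when the single mask may be placed anywhere in the prompt. We show that 1) for almost every transition matrix, every task solvable by some prompt is solvable with $2(n-r)+1$ soft tokens, and the only obstruction to solving all tasks is an explicit sign pattern in the minors of that matrix, 2) this length is optimal up to one token, since on an open set of HMMs $2(n-r)$ tokens solve all tasks and fewer do not, and 3) for a random transition matrix, six soft tokens solve all tasks with high probability, even over a binary vocabulary. The analysis tracks the VC dimension of the sign patterns that a prompt can reach.

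## 1 Introduction

Prompt tuning adapts a frozen language model by training a few continuous input vectors [2, 3]. Its main design choices are how many vectors to use and where to put them. Wei, Xie and Ma [1] introduced a setting in which such choices can be studied exactly. Text comes from an HMM, the pretrained model performs exact inference, and the downstream label is a linear threshold function of the posterior of the initial hidden state.

Let $n$ be the number of hidden states and $r$ the rank of the emission matrix. In [1], a linear head solves every task when $r=n$. A single soft token extends this to tasks supported on a set of at most $r$ states with independent emission vectors. That set must also be the one-step reachable set of some collection of states. If all transitions have positive probability, this last condition forces $r=n$ again. So for almost every HMM with more states than tokens, these guarantees cover no nonzero task vector.

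We ask how far the guarantees can be improved by lengthening the prompt. We keep the pretrained model, the admissible soft tokens, and the linear head on one masked position. The only additional freedom is that soft tokens may stand between the mask and the input.

First, we consider transition matrices with no vanishing minor, a class of full measure (Section 3). We describe exactly the classifiers computed by prompts that follow the mask (Theorem 3.3). Every task is solved unless the minors of some order between $r$ and $n-1$ have a symmetric rank-one pattern of signs. Whether or not that happens, and wherever the mask is placed, lengths beyond $2(n-r)+1$ add nothing (Theorem 3.4).

Second, we prove a lower bound that is within one token of this (Theorem 3.6). On an open set of HMMs, all tasks are solvable, but predicting the parity of the hidden state takes exactly $2(n-r)$ soft tokens. The bound also applies to approximate classification: for fixed $r$, prompts of length $o(n)$ have error close to $1/2$. Counting parameters does not explain this, because a task has $n$ parameters and so does a single soft token.

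Third, we show that typical HMMs need far shorter prompts (Section 4). With probability exponentially close to one over a random transition matrix, six soft tokens solve every task, for every emission matrix with two distinct columns (Theorem 4.2). Thus the predicted probability of one masked bit can express every linear classifier on an $n$-dimensional posterior.

### 1.1 Related works

The closest work is [1], which followed the analysis of linear heads by Saunshi et al. [4]. We know of no later published bound on prompt length in its model. Genewein et al. [5] study prompts as conditioning of a Bayesian predictor and identify targets that such conditioning cannot reach. Sharan et al. [6] study the learnability of HMMs with more states than tokens. Other work proves universality results and limitations for prompts in transformer architectures [7, 8, 9, 10]. Those results concern attention layers and do not apply to a model specified by its data distribution.

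Mathematically, prompting an HMM is a bilinear control problem. Building on San Martin and Tonelli [11], Castelani et al. [12] show that a connected semigroup with nonempty interior in $SL_n(\mathbb R)$ is proper exactly when it preserves a cone in some exterior power. Our obstruction is a cone of this kind, and the idea of seeking it in exterior powers comes from that theory. Their criterion gives no bound on the number of steps, and our proofs do not use it.

Our tools are classical. We combine Cover's counting theorem [13] with the Sauer–Shelah lemma [14, 15]. The fact that hyperplane arrangements attain the Sauer–Shelah bound was studied by Gärtner and Welzl [16]. We also use basic facts about oriented matroids [17], the variation-diminishing argument of Schoenberg and of Gantmacher and Krein (see [18, 19]), and the extension of Wendel's theorem [20] by Wagner and Welzl [21].

## 2 Formulations and notations

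**Data distribution and downstream task.** The hidden states $H_0,H_1,\dots$ lie in $[n]$, and the tokens $X_1,X_2,\dots$ lie in a finite vocabulary $\mathcal X$. The transition matrix $A\in\mathbb R^{n\times n}$ and the emission matrix $W\in\mathbb R^{|\mathcal X|\times n}$ are column-stochastic. The law $\pi_0$ of $H_0$ has full support. Put $\pi_1=A\pi_0$ and $r=\operatorname{rank}W$. For $x\in\mathcal X^T$, let $\beta(x)_h=\Pr(X_{1:T}=x\mid H_0=h)$. A vector $\mu\in\mathbb R^n$ defines the task

$$
F_\mu(x)=\mathbb 1\big(\mu^\top P[H_0\mid X_{1:T}=x]\ge0\big)=\mathbb 1\big(\langle \pi_0\odot\mu,\beta(x)\rangle\ge0\big). \tag{2.1}
$$

**Prompt tuning.** We use the message-passing model of [1, Section 3.1 and Appendix B]. The embedding $e(z)$ of a token $z$ is the corresponding row of $W$. A soft token is any vector in $[0,1]^n$, which the model treats as the likelihood of a fictitious observation. A prompt of length $L$, with $j\in\{0,\dots,L\}$ tokens before the mask $\varnothing$, gives the input

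$$
(u_1,\dots,u_j,\ e(\varnothing),\ u_{j+1},\dots,u_L,\ e(x_1),\dots,e(x_T)).
$$

Write $D_i=\operatorname{diag}(u_i)$. The forward and backward messages at the mask are

$$
\alpha=(AD_j)\cdots(AD_1)\pi_1,\qquad \gamma(x)=(A^\top D_{j+1})\cdots(A^\top D_L)\beta(x).
$$

With $\tau=\alpha\odot\gamma(x)$, the model outputs $W\tau/\|\tau\|_1$, or $0$ if $\tau=0$. A linear head $b\in\mathbb R^{|\mathcal X|}$ therefore predicts $\mathbb 1(b^\top W\tau\ge0)$. Transposing the matrix product shows that this prediction is

$$
\mathbb 1(\langle v,\beta(x)\rangle\ge0)=F_{v/\pi_0}(x),\qquad v=(D_LA)\cdots(D_{j+1}A)(\alpha\odot W^\top b). \tag{2.2}
$$

We call $v$ the *effective weight*. A prompt *solves* a task if, with some head, it gives the correct label on every input of positive probability, of every length. Head tuning is the case $L=0$, and the prompt of [1, Theorem 3.6] is the case $L=j=1$. A prompt with $j=0$ is *mask-first*.

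**Notations.** The symbols $\odot$ and $/$ act coordinatewise. The matrix $A_{J,I}$ has rows $J$ and columns $I$, both in increasing order, and $V_J$ denotes the rows $J$ of $V$.

A *pattern* is an element $s\in\{\pm1\}^n$. Its open orthant is $O_s=\{v:s_iv_i>0\text{ for all }i\}$, with closure $\overline O_s$. For $U\subseteq\mathbb R^n$ and a set $S$ of patterns, define

$$
\Sigma(U)=\{s:O_s\cap U\ne\emptyset\},\qquad C(S)=\bigcup_{s\in S}\overline O_s,\qquad \Phi(S)=\Sigma\big(A\,C(S)\big).
$$

For a matrix $V$, we write $\Sigma(V)$ for the patterns of its column space. The map $\Phi$ describes the effect of one soft token after the mask. It preserves inclusions and unions, and it preserves *symmetry*, meaning $S=-S$.

A set $S$ *shatters* $I\subseteq[n]$ if its restrictions to $I$ include all of $\{\pm1\}^I$. The largest size of a shattered set is $\operatorname{vc}(S)$.

## 3 Analysis for generic Hidden Markov Models

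We place no condition on the emission matrix. Our only assumption concerns the transitions.

**Assumption 3.1 (Genericity).** Every square submatrix of $A$ has nonzero determinant.

This holds on an open set of stochastic matrices of full measure. It implies that $A$ is invertible and entrywise positive, so the chain is ergodic. The following structure is the only one that can stop a long prompt.

**Definition 3.2 (Barrier).** An order $k\in[n]$ is a *barrier* of $A$ if there are a sign $\sigma$ and signs $\chi(I)$, indexed by the $k$-subsets of $[n]$, such that

$$
\operatorname{sign}\det A_{J,I}=\sigma\,\chi(J)\chi(I)\qquad\text{for all $k$-subsets }I,J.
$$

For a barrier $k$, the set $\Sigma_k=\Sigma(A_{:,I})$ does not depend on the $k$-subset $I$ (Lemma A.2(f)).

The orders $1$ and $n$ are always barriers, and $\Sigma_n=\{\pm1\}^n$. If all minors of $A$ are positive, every order is a barrier. For other examples, take a positive $n\times k$ matrix $U$ with nonzero maximal minors. Since $\det(UU^\top)_{J,I}=\det U_J\det U_I$, order $k$ is a barrier of every matrix close enough to the column normalization of $UU^\top$.

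The patterns available with one soft token after the mask form the set

$$
S_1=\Sigma\big(A\operatorname{diag}(\pi_1)W^\top\big).
$$

Let $\kappa$ be the smallest barrier with $S_1\subseteq\Sigma_\kappa$. We will see that $r\le\kappa\le n$.

**Theorem 3.3.** Suppose Assumption 3.1 holds. The classifiers computed by mask-first prompts of positive length are exactly

$$
\{F_\mu:\mu\in C(\Sigma_\kappa)\},
$$

and each of them is computed at length $2(\kappa-r)+2$. If $\kappa=n$, every task is solved by a mask-first prompt of length $2(n-r)+1$. In particular, this holds whenever $A$ has no barrier $k$ with $r\le k<n$.

Different vectors $\mu$ may define the same labels, so the theorem is stated as an equality of sets of classifiers. The next result allows any position of the mask.

**Theorem 3.4.** Suppose Assumption 3.1 holds. Every classifier computed by a prompt of any length, with any mask position, is computed by a prompt of length at most $2(n-r)+1$.

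Both theorems concern the iteration $S_{t+1}=\Phi(S_t)$. This is reachability in a graph with $2^n$ vertices, so a direct argument gives only an exponential bound. The linear bound comes from the following statement.

**Proposition 3.5.** Suppose Assumption 3.1 holds. Let $S$ be a nonempty symmetric set of patterns, and let $k=\operatorname{vc}(S)$.

1. If $S$ shatters $I\neq\emptyset$, then $\Phi(S)\supseteq\Sigma(A_{:,I})$. Consequently, $\Phi(S)$ shatters every $k$-subset.
2. If $\operatorname{vc}(\Phi(S))=k$, then $\Phi(S)=\Sigma(A_{:,I})$ for every $k$-subset $I$ shattered by $S$.
3. If $\operatorname{vc}(\Phi^2(S))=k$, then $\Phi^2(S)=\Phi(S)$.

The reason is that $\Sigma(A_{:,I})$ is already as large as a symmetric set of VC dimension $k$ can be. Any further pattern raises the dimension. Thus two more tokens either raise the dimension or show that the process has stopped for good. The Cauchy–Binet formula identifies the stopping points with the barriers. Full proofs are in Appendix A.

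### 3.1 A matching lower bound on prompt length

Proposition 3.5 spends two tokens for each unit of VC dimension. This factor of two cannot be improved, even for approximate classification.

**Theorem 3.6.** Let $2\le r<n$ and $0<\varepsilon<1$. There are an input length $T$ and a nonempty open set of HMMs with $n$ states and $|\mathcal X|=\operatorname{rank}W=r$, all satisfying Assumption 3.1, for which the following hold.

1. Every task is solved by a mask-first prompt of length $2(n-r)$.
2. For the task $\mu_h=(-1)^h$, every prompt of length $L$, with any mask position and any linear head, misclassifies $X_{1:T}$ with probability at least
$$
(1-\varepsilon)\,\frac{n-r-\lfloor L/2\rfloor}{2n}.
$$
3. If all soft tokens precede the mask, the error on this task is at least $(1-\varepsilon)(n-r)/(2n)$, whatever the length.

The bound in part 2 is positive for every $L<2(n-r)$. Hence the shortest prompt that solves the parity task has length exactly $2(n-r)$. Part 3 shows that placing tokens after the mask is necessary for our positive results.

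The construction is a slowly switching chain. We start from a matrix whose minors are all positive and replace its first row, which opens a shortcut from state 3 to state 1. The parity task needs an effective weight with $n-1$ sign changes, and the head supplies only $r-1$. The shortcut can create a new sign change, but only between coordinates 1 and 2. A second token is needed to move that change away before another can be created. Appendix B makes this precise with a potential function.

## 4 Analysis for random Hidden Markov Models

The hard instances of Theorem 3.6 have positive volume, but they are exponentially rare.

**Assumption 4.1 (Random transitions).** The matrix $A$ is obtained by normalizing the columns of an $n\times n$ matrix $B$ whose entries are i.i.d. with a density on $(0,\infty)$.

The density is arbitrary and may depend on $n$. Exponential entries give the uniform distribution on stochastic matrices. Log-normal entries give a softmax of Gaussian logits at any temperature.

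**Theorem 4.2.** There are absolute constants $c_0,c_1>0$ such that, under Assumption 4.1, the following holds with probability at least $1-c_0e^{-c_1n}$. For every emission matrix with two distinct columns, every $\pi_0$ of full support, and every $\mu\in\mathbb R^n$, a mask-first prompt of length $6$ solves $F_\mu$.

The condition on the emissions only excludes text that is independent of the hidden states. For comparison, take a binary vocabulary and put all soft tokens before the mask. By (2.2), the effective weight is then confined to at most $2n$ of the $2^n$ closed orthants, at any length.

The proof follows the six tokens in order.

| Tokens | What the reachable patterns achieve |
|---|---|
| 1 | shatter a pair of states |
| 2 | include a balanced pattern |
| 3 | shatter two disjoint sets of about $0.49n$ states |
| 4 | shatter a set of about $0.51n$ states |
| 5 | include the pattern of a column of $A^{-1}$ |
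| 6 | include every pattern |

The last step is deterministic. A column of $A^{-1}$ is mapped to a coordinate vector, and up to sign this vector lies on the boundary of every orthant. The full proof is in Appendix C.

## 5 Conclusion

In the model of Wei, Xie and Ma, prompt length can replace the rank condition on the emissions. Among generic HMMs, the worst-case length needed for a solvable task is $2(n-r)$ or $2(n-r)+1$ when $2\le r<n$. For random HMMs, six tokens suffice for all tasks.

Like the guarantees in [1], our upper bounds are existence statements for an exact pretrained model. They do not control the margin or the cost of finding the prompt, and they do not cover transition matrices with vanishing minors. The lower bound concerns a linear head on one mask, with the soft tokens placed before the input. We have not closed the gap of one token, and we do not know whether six is optimal.

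## A Proofs for Section 3

Assumption 3.1 holds throughout this appendix. Multiplying a soft token by a positive scalar can be undone by rescaling $b$. We may therefore let each $D_i$ range over all nonnegative diagonal matrices.

### A.1 Reduction to sign patterns

Define

$$
S_1'=\bigcup_{\alpha\in A\mathbb R^n_{\ge0}\setminus\{0\}}\Sigma\big(A\operatorname{diag}(\alpha)W^\top\big),\qquad S_t=\Phi^{t-1}(S_1),\qquad S'_t=\Phi^{t-1}(S'_1).
$$

All these sets are symmetric. Since $\pi_1=A\pi_0$, we have $S_t\subseteq S_t'$.

**Lemma A.1.**

(a) For any set $S$ of patterns, $\{DAw: w\in C(S),\ D\ge0\text{ diagonal}\}=C(\Phi(S))$.

(b) The effective weights of mask-first prompts of length $t\ge1$ form the set $C(S_t)$.

(c) The effective weight of a prompt with $t\ge1$ tokens after the mask lies in $C(S'_t)$. Every vector in $C(S'_t)$ is attained with $j=1$.

*Proof.* Suppose the vectors without zero coordinates are dense in a set $U$. Then

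$$
\{Dw:w\in U,\ D\ge0\text{ diagonal}\}=C(\Sigma(U)). \tag{A.1}
$$

Indeed, each $w\in U$ lies in the closure of an open orthant that meets $U$, and $D$ preserves that closure. Conversely, any one vector of $O_s$ can be rescaled to any vector of $\overline O_s$.

Since $A$ is invertible, (A.1) applies to $U=A\,C(S)$. This gives (a).

Every nonzero $\alpha\in A\mathbb R_{\ge0}^n$ is positive. Since $W^\top\mathbf 1=\mathbf 1$, the column space of $A\operatorname{diag}(\alpha)W^\top$ contains the positive vector $A\alpha$. So (A.1) also applies to this subspace. The forward message equals $\pi_1$ when $j=0$, always lies in $A\mathbb R^n_{\ge0}$, and ranges over that whole cone when $j=1$. By (2.2), this proves (b) and (c) for $t=1$. Induction using (a) finishes the proof. ∎

For $1\le k\le n$, call $V\in\mathbb R^{n\times k}$ *uniform* if all its $k\times k$ minors are nonzero. In that case put $\chi_V(J)=\operatorname{sign}\det V_J$. Let

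$$
N(n,k)=2\sum_{i=0}^{k-1}\binom{n-1}{i}.
$$

The next lemma collects standard facts [13–17].

**Lemma A.2.**

(a) If a matrix $V$ has no zero row, the restriction of $\Sigma(V)$ to $K\subseteq[n]$ is $\Sigma(V_K)$. In particular, $\Sigma(V)$ shatters every set that indexes linearly independent rows.

(b) A symmetric set $S$ with $\operatorname{vc}(S)\le k$ has at most $N(n,k)$ elements.

Now let $V,V'\in\mathbb R^{n\times k}$ be uniform.

(c) $|\Sigma(V)|=N(n,k)$.

(d) If $y\neq0$ and $Vy\in\overline O_s$, then $s\in\Sigma(V)$.

(e) For $K=\{i_0<\dots<i_k\}$, define $c_K\in\{\pm1\}^K$ by $c_K(i_a)=(-1)^a\chi_V(K\setminus\{i_a\})$. Then $s\notin\Sigma(V)$ if and only if $s_K=\pm c_K$ for some such $K$. In particular, $\operatorname{vc}(\Sigma(V))=k$.

(f) $\Sigma(V)=\Sigma(V')$ if and only if $\chi_V=\pm\chi_{V'}$.

*Proof.* (a) A small perturbation of $y$ makes all coordinates of $Vy$ nonzero and keeps the signs of those that were already nonzero.

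(b) If $\{s_{1:n-1}:s\in S,\ s_n=1\}$ shatters $I$, then by symmetry $S$ shatters $I\cup\{n\}$. This family therefore has VC dimension at most $k-1$. By the Sauer–Shelah lemma it has at most $\sum_{i<k}\binom{n-1}i$ elements, and its size is $|S|/2$.

(c) This is Cover's counting theorem [13].

(d) The vector $Vy$ has fewer than $k$ zeros, and the corresponding rows are independent. A small perturbation of $y$ gives those coordinates any prescribed signs.

(e) By Gordan's theorem, $s\notin\Sigma(V)$ exactly when $0$ lies in the convex hull of the signed rows $s_iV_i$. By Carathéodory's theorem and uniformity, this means that some $k+1$ signed rows have a dependence with positive coefficients. By Cramer's rule, the dependence among the rows of $V_K$ is unique up to scale and has signs $\pm c_K$. This proves the equivalence. Together with (a), it gives the VC dimension.

(f) By (e), $\pm\chi_V$ determines $\Sigma(V)$. Conversely, by (a) and (e), the restriction of $\Sigma(V)$ to a $(k+1)$-set $K$ omits exactly $\pm c_K$. So $\Sigma(V)$ determines $\chi_V(J)\chi_V(J')$ whenever $J$ and $J'$ differ by one exchange. Any two $k$-subsets are joined by a sequence of exchanges. ∎

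*Proof of Proposition 3.5.* If $S$ shatters $I$, then $C(S)$ contains every vector supported on $I$. Hence $\Phi(S)\supseteq\Sigma(A_{:,I})$. The matrix $A_{:,I}$ is uniform, so Lemma A.2(a) completes part 1.

For part 2, Lemma A.2(b, c) gives $|\Phi(S)|\le N(n,k)=|\Sigma(A_{:,I})|$. The inclusion from part 1 is therefore an equality.

For part 3, part 1 shows that $\Phi$ never lowers the VC dimension, so $\operatorname{vc}(\Phi(S))=k$. Let $I$ be a $k$-subset shattered by $S$. It is also shattered by $\Phi(S)$. Applying part 2 to both sets gives $\Phi(S)=\Sigma(A_{:,I})=\Phi^2(S)$. ∎

### A.2 Proofs of Theorems 3.3 and 3.4

We first identify the fixed points produced by Proposition 3.5.

**Lemma A.3.** Let $V$ consist of any $k$ columns of $A$. Then $\Phi(\Sigma(V))=\Sigma(V)$ if and only if $k$ is a barrier.

*Proof.* Let $D=\operatorname{diag}(d)$ range over the positive diagonal matrices. The union of the column spaces of $DV$ lies in $C(\Sigma(V))$ by (A.1), and it contains $O_s$ for each $s\in\Sigma(V)$. It is therefore dense in $C(\Sigma(V))$, and

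$$
\Phi(\Sigma(V))=\bigcup_D\Sigma(ADV). \tag{A.2}
$$

By Cauchy–Binet, the maximal minors of $ADV$ are

$$
p_J(D)=\sum_{|I|=k}\det A_{J,I}\,\det V_I\prod_{i\in I}d_i. \tag{A.3}
$$

Suppose $k$ is a barrier. The function $\chi$ in Definition 3.2 equals $\pm\chi_V$, so we may take $\chi=\chi_V$. Every term of (A.3) then has sign $\sigma\chi_V(J)$. Lemma A.2(f) gives $\Sigma(ADV)=\Sigma(V)$ for all $D$, and (A.2) gives the claim.

Conversely, suppose $\Phi(\Sigma(V))=\Sigma(V)$. Each $p_J$ is a nonzero polynomial, so $ADV$ is uniform for a dense set of $D$. For these $D$, (A.2) gives $\Sigma(ADV)\subseteq\Sigma(V)$, and the two sets have equal size. Hence $\chi_{ADV}=\pm\chi_V$.

Let $Q\subseteq\mathbb R^{\binom nk}$ be the closed orthant with signs $\chi_V$. By continuity, the vector $p(D)$ lies in $Q\cup(-Q)$ for all positive $D$. It is never zero, because $ADV$ has rank $k$. The set of positive $D$ is connected, so there is a single sign $\sigma$ with $p(D)\in\sigma Q$ for all $D$.

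Now let $d$ tend to the indicator vector of $I$. By (A.3), the nonzero number $\det A_{J,I}\det V_I$ has sign $\sigma\chi_V(J)$. This is Definition 3.2. ∎

**Lemma A.4.** Let $R_1$ be symmetric with $\operatorname{vc}(R_1)\ge r$, and let $R_t=\Phi^{t-1}(R_1)$. Let $\lambda$ be the smallest barrier with $R_1\subseteq\Sigma_\lambda$.

(a) $R_t\subseteq\Sigma_\lambda$ for all $t$, and $\lambda\ge r$.

(b) If $\operatorname{vc}(R_t)<\lambda$, then $\operatorname{vc}(R_{t+2})>\operatorname{vc}(R_t)$.

(c) $\operatorname{vc}(R_t)=\lambda$ for $t\ge2(\lambda-r)+1$, and $R_t=\Sigma_\lambda$ for $t\ge2(\lambda-r)+2$.

*Proof.* Part (a) follows from $\Phi(\Sigma_\lambda)=\Sigma_\lambda$ and $\operatorname{vc}(\Sigma_\lambda)=\lambda$.

For (b), recall that the dimension never decreases, and suppose $\operatorname{vc}(R_t)=\operatorname{vc}(R_{t+2})=k$. By Proposition 3.5 and Lemma A.3, $k$ is a barrier and $R_{t+1}=\Sigma_k$. Therefore

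$$
\Phi^t(R_1\cup\Sigma_k)=R_{t+1}\cup\Sigma_k=\Sigma_k.
$$

It follows that $\operatorname{vc}(R_1\cup\Sigma_k)\le k$. Lemma A.2(b, c) then gives $|R_1\cup\Sigma_k|\le|\Sigma_k|$, so $R_1\subseteq\Sigma_k$. Minimality of $\lambda$ yields $k\ge\lambda$, which proves (b).

The first claim in (c) follows from (a) and (b). The second follows from the first, part 1 of Proposition 3.5, and (a). ∎

*Proof of Theorem 3.3.* The matrix $A\operatorname{diag}(\pi_1)W^\top$ has rank $r$ and no zero row. So $\operatorname{vc}(S_1)\ge r$, and Lemma A.4 applies with $R_1=S_1$ and $\lambda=\kappa$.

By Lemma A.1(b), all effective weights of mask-first prompts of positive length lie in $C(\Sigma_\kappa)$, and all of this set is attained at length $2(\kappa-r)+2$. Division by $\pi_0$ maps each closed orthant onto itself, so (2.2) gives the stated set of classifiers.

If $\kappa=n$, then $S_{2(n-r)+1}$ has VC dimension $n$ and hence contains every pattern. ∎

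*Proof of Theorem 3.4.* If no soft token follows the mask, the prompt acts only through $\alpha\in A\mathbb R_{\ge0}^n$. One token produces any such $\alpha$.

Otherwise, let $\kappa'$ be the smallest barrier with $S_1'\subseteq\Sigma_{\kappa'}$. By Lemmas A.1(c) and A.4(a), the effective weight lies in $C(\Sigma_{\kappa'})$. There are three cases.

*Case $\kappa'<n$.* Use one token before the mask and $2(\kappa'-r)+2$ after it. By Lemma A.4(c), this attains all of $C(\Sigma_{\kappa'})$. The length is at most $2(n-r)+1$.

*Case $\kappa=n$.* Theorem 3.3 applies.

*Case $\kappa<n=\kappa'$.* At $t=2(\kappa-r)+2$ we have $S'_t\supseteq S_t=\Sigma_\kappa$. The inclusion is strict, because otherwise the sequence would stay at $\Sigma_\kappa$ and never reach $\Sigma_n$. By Lemma A.2(b, c), $\operatorname{vc}(S'_t)\ge\kappa+1$. By Lemma A.4(b), the dimension is $n$ at time $t+2(n-\kappa-1)=2(n-r)$. Adding the token before the mask gives length $2(n-r)+1$. ∎

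## B Proofs for Section 3.1

Let $\operatorname{var}(s)$ be the number of indices $i$ with $s_i\ne s_{i+1}$. A matrix is *totally positive* if all its minors are positive. We use the classical fact that $(y_j^{a_i})_{i,j}$ is totally positive when $0<y_1<y_2<\cdots$ and $a_1<a_2<\cdots$ [18].

We need a form of the variation-diminishing property that uses only some of the minors.

**Lemma B.1.** Let $M\in\mathbb R^{p\times n}$ and $0\ne v\in\overline O_s$. Partition $[n]$ into $k$ intervals, on each of which $s$ is constant. Suppose $\det M_{J,I}>0$ for every $k$-subset $J$ of rows and every set $I$ with exactly one element in each interval. If $Mv\in\overline O_{s'}$, then $\operatorname{var}(s')\le k-1$.

In particular, $\operatorname{var}(s')\le\operatorname{var}(s)$ if $M$ is totally positive.

*Proof.* The claim is trivial if $k\ge p$. Otherwise form an $n\times k$ matrix $Q$ with one column for each interval, in order. The column is the restriction of $|v|$ to that interval, or the indicator of the interval if $v$ vanishes there. Then $v=Qy$ for some $y\ne0$.

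The minor $\det Q_I$ vanishes unless $I$ has one element in each interval. The remaining minors are nonnegative, and at least one is positive. By Cauchy–Binet, all maximal minors of $MQ$ are positive.

By Lemma A.2(d), $s'\in\Sigma(MQ)$. By Lemma A.2(e), $s'$ alternates on no set of $k+1$ coordinates. ∎

The next lemma shows that each new sign change costs two tokens. Define

$$
\phi(s)=\operatorname{var}(s)+\operatorname{var}(s_{2:n}),\qquad\text{so that}\qquad 2\operatorname{var}(s)-1\le\phi(s)\le2\operatorname{var}(s).
$$

**Lemma B.2.** Suppose that

$$
\det A_{J,I}>0\quad\text{whenever } 1\notin J\ \text{ or }\ 1\in I. \tag{B.1}
$$

Then $\phi(s')\le\phi(s)+1$ for every $s'\in\Phi(\{s\})$.

*Proof.* Take $v\in\overline O_s$ with $Av\in O_{s'}$. Rows $2,\dots,n$ of $A$ form a totally positive matrix, so

$$
\operatorname{var}(s'_{2:n})\le\operatorname{var}(s).
$$

Next partition $[n]$ into $\{1\}$ and the maximal constant runs of $s_{2:n}$. There are $\operatorname{var}(s_{2:n})+2$ intervals, and every set with one element in each contains $1$. Lemma B.1 with $M=A$ gives

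$$
\operatorname{var}(s')\le\operatorname{var}(s_{2:n})+1.
$$

Adding the two inequalities proves the lemma. ∎

Condition (B.1) is compatible with having no barrier other than $1$ and $n$. For $2\le k\le n-1$, put $I_k=\{2,\dots,k+1\}$ and $J_k=[k+1]\setminus\{3\}$.

**Lemma B.3.** Every neighborhood of the identity contains a nonempty open set of stochastic matrices that satisfy Assumption 3.1, condition (B.1), and

$$
\det A_{J_k,I_k}<0\qquad(2\le k\le n-1). \tag{B.2}
$$

*Proof.* For $0<\eta<1$, the matrix $G_{ij}=\eta^{(i-j)^2}=\eta^{i^2}(\eta^{-2j})^i\eta^{j^2}$ is totally positive. It tends to the identity as $\eta\to0$. Fix a small $\eta$, and replace the first row of $G$ by $(1,0,\delta,0,\dots,0)$, where $\delta>0$.

Minors with $1\notin J$ are unchanged. A minor with $1\in J$ and $1\in I$ equals $\det G_{J\setminus\{1\},I\setminus\{1\}}+O(\delta)$, where the empty determinant is $1$. This is positive for small $\delta$. The minor in (B.2) equals $-\delta\det G_{J_k\setminus\{1\},I_k\setminus\{3\}}<0$.

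Normalizing the columns preserves these signs. Conditions (B.1) and (B.2) are open, and Assumption 3.1 holds on an open dense set of stochastic matrices. ∎

*Proof of Theorem 3.6.*

**Choice of the HMMs.** Start from the HMM with the identity transition matrix, uniform $\pi_0$, vocabulary $\{0,\dots,r-1\}$, and emissions

$$
W_{z,h}=h^z/Z_h,\qquad Z_h=\sum_{z=0}^{r-1}h^z.
$$

This is a mixture of $n$ distinct i.i.d. sources. Writing $a(x)=\sum_ix_i$, we have $\beta(x)_h=h^{a(x)}/Z_h^T$.

Let $E_h\subseteq\mathcal X^T$ consist of the inputs on which the posterior probability of $H_0=h$ exceeds $1/2$. These sets are disjoint. By the law of large numbers, we can fix $T$ so that $\Pr(E_h)>(1-\varepsilon)/n$ for all $h$.

Suppose $h<h'$, $x\in E_h$ and $x'\in E_{h'}$. Then

$$
\frac{\beta(x)_{h'}}{\beta(x)_h}<1<\frac{\beta(x')_{h'}}{\beta(x')_h},
$$

so $a(x)<a(x')$. The starting HMM therefore has the following properties.

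- **(P1)** $W^\top$ and $A\operatorname{diag}(\pi_1)W^\top$ have positive maximal minors.
- **(P2)** For each $h$, $\Pr(E_h)>(1-\varepsilon)/n$, and the posterior probability of $H_0=h$ exceeds $1/2$ on $E_h$.
- **(P3)** For every choice of $x^{(h)}\in E_h$, the matrix with rows $\beta(x^{(1)})^\top,\dots,\beta(x^{(n)})^\top$ is totally positive.

Keep $T$ and the sets $E_h$ fixed. Properties (P1)–(P3) are finitely many strict inequalities in continuous functions of $(A,W,\pi_0)$. They hold on a neighborhood of the starting HMM. Our open set consists of the HMMs in this neighborhood that satisfy Assumption 3.1, (B.1) and (B.2). It is nonempty by Lemma B.3.

**Part 1.** Let $2\le k\le n-1$. By (B.1), all maximal minors of $A_{:,[k]}$ are positive. The maximal minors of $A_{:,I_k}$ take both signs, since rows $I_k$ give a positive minor and rows $J_k$ give a negative one. By Lemma A.2(f),

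$$
\Sigma(A_{:,[k]})\ne\Sigma(A_{:,I_k}). \tag{B.3}
$$

Thus $k$ is not a barrier. As $\kappa\ge r\ge2$, we get $\kappa=n$.

By (P1), $S_1$ has VC dimension $r$ and shatters every $r$-subset. Part 2 of Proposition 3.5 and (B.3) force $\operatorname{vc}(S_2)\ge r+1$. Lemma A.4(b) then gives $\operatorname{vc}(S_{2(n-r)})=n$. By Lemma A.1(b), every effective weight is attained at length $2(n-r)$.

**Parts 2 and 3.** By (P1) and Lemma A.2(e), every pattern in $S_0:=\Sigma(W^\top)$ or in $S_1$ has at most $r-1$ sign changes. Hence $\phi\le2(r-1)$ on both sets. Also, $\alpha\odot W^\top b\in C(S_0)$ by (A.1).

Let $v$ be the effective weight. If $j=L$, which includes $L=0$, then $v\in C(S_0)$. So $v\in\overline O_s$ for some $s$ with $\operatorname{var}(s)\le r-1$.

Now let $L\ge1$. By Lemma A.1, $v\in C(\Phi^{L-1}(S_1))$ if $j=0$, and $v\in C(\Phi^{L-j}(S_0))$ if $j\ge1$. In either case $\Phi$ is applied at most $L-1$ times. By Lemma B.2, $v\in\overline O_s$ for some $s$ with

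$$
2\operatorname{var}(s)-1\le\phi(s)\le2(r-1)+L-1.
$$

Thus $\operatorname{var}(s)\le m$, where $m=r-1+\lfloor L/2\rfloor$ in part 2 and $m=r-1$ in part 3.

Choose any inputs $x^{(h)}\in E_h$, and let $M$ be the matrix in (P3). Encode the $n$ predictions as a pattern $\hat y$, with $+1$ for label $1$. Then $Mv\in\overline O_{\hat y}$. If $v\ne0$, Lemma B.1 gives $\operatorname{var}(\hat y)\le m$. If $v=0$, then $\hat y$ is constant.

By (P2), the true labels form the pattern $((-1)^h)_h$, which has $n-1$ sign changes. Changing one coordinate removes at most two of them. So at least $(n-1-m)/2$ of the chosen inputs are misclassified.

Finally, draw each $x^{(h)}$ from the law of $X_{1:T}$ conditioned on $E_h$, and take expectations. This gives $\sum_h\Pr(\text{error}\mid E_h)\ge(n-1-m)/2$. By (P2),

$$
\Pr(\text{error})\ge\frac{1-\varepsilon}{n}\cdot\frac{n-1-m}{2}.
$$

Substituting the two values of $m$ completes the proof. ∎

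**Remark.** If $A$ is instead the column normalization of the unmodified matrix $G$, then $\Phi$ never increases $\operatorname{var}$. The same argument gives the bound of part 3 for every prompt. So Assumption 3.1 alone does not make all tasks solvable.

## C Proofs for Section 4

We use the following theorem of Wagner and Welzl [21], in the form stated in [22, Theorem 6]. If $p>q$ and $Z_1,\dots,Z_p$ are i.i.d. with a density on $\mathbb R^q$, then

$$
\Pr\big(0\in\operatorname{conv}\{Z_1,\dots,Z_p\}\big)\le\Pr\big(\operatorname{Bin}(p-1,\tfrac12)\ge q\big). \tag{C.1}
$$

**Lemma C.1.** Let $Y\in\mathbb R^{p\times q}$, with $p>q$, have i.i.d. entries with a density. For a pattern $s$ with $w$ positive coordinates, let $\rho_w=\Pr(s\notin\Sigma(Y))$. Then

$$
\sum_{w=0}^p\rho_w\le(p+1)\Pr\big(\operatorname{Bin}(p-1,\tfrac12)\ge q\big).
$$

*Proof.* The rows are exchangeable, so $\rho_w$ is well defined. Draw i.i.d. signs $s_i$ with $\Pr(s_i=1)=\theta$, independently of $Y$. The signed rows $s_iY_i$ are i.i.d. with a density. By Gordan's theorem and (C.1),

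$$
\sum_w\binom pw\theta^w(1-\theta)^{p-w}\rho_w\le\Pr\big(\operatorname{Bin}(p-1,\tfrac12)\ge q\big).
$$

Integrate over $\theta\in[0,1]$. Each binomial weight integrates to $1/(p+1)$. ∎

*Proof of Theorem 4.2.* We may assume that $n$ is large, by the choice of $c_0$. Almost surely, all minors of $B$ are nonzero, so Assumption 3.1 holds. Since $A$ and $B$ differ by a positive column scaling, $A\,C(S)=B\,C(S)$ for all $S$, and $\Sigma(A_{:,I})=\Sigma(B_{:,I})$ for all $I$.

Put $k=\lfloor0.49n\rfloor$ and $\ell=\lceil0.51n\rceil$. Fix disjoint sets $J_1,J_2\subseteq[n]$ of size $k$, and a set $K\subseteq[n]$ of size $\ell$. We will exclude three bad events. Each depends only on $B$, and we bound its unconditional probability. Outside these events, we show that $S_6=\{\pm1\}^n$ for all admissible $W$ and $\pi_0$.

**Token 1.** Two distinct probability vectors are linearly independent, so $r\ge2$. Thus $S_1$ shatters some pair $I$.

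**Token 2.** Put $m=n-2$. For every pair $I$, the set $\Sigma(B_{:,I})$ contains a pattern with exactly $\lfloor m/2\rfloor$ positive coordinates in $I^c$. To see this, rotate a generic $y\in\mathbb R^2$ to $-y$. The signs of $B_{:,I}y$ change one at a time. The number of positive coordinates in $I^c$ moves from some value $w$ to $m-w$, so it takes the value $\lfloor m/2\rfloor$.

Let $s^I$ be the lexicographically first such pattern. It depends only on the columns $I$ of $B$. If $S_1$ shatters $I$, then $s^I\in S_2$ by Proposition 3.5.

**Token 3.** The first bad event is that

$$
(s^I)_{I^c}\in\Sigma\big((B_{J,I^c})^\top\big)\quad\text{for some pair }I\text{ and some }J\in\{J_1,J_2\}.
$$

Fix $I$ and $J$. The $m\times k$ matrix $(B_{J,I^c})^\top$ is independent of $s^I$ and has exchangeable rows. By Lemma A.2(c), it has exactly $N(m,k)$ patterns. All patterns with $\lfloor m/2\rfloor$ positive coordinates are equally likely to be among them. So the probability for this choice of $I$ and $J$ is at most

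$$
\frac{N(m,k)}{\binom m{\lfloor m/2\rfloor}}\le(m+1)2^{-m}N(m,k)=(m+1)\Pr\big(\operatorname{Bin}(m-1,\tfrac12)<k\big).
$$

By Hoeffding's inequality and a union bound over the $2\binom n2$ choices, the bad event has probability $e^{-\Omega(n)}$.

Suppose it does not occur. By Lemma A.2(d), no nonzero $y\in\mathbb R^J$ satisfies $s_i^I\langle y,B_{J,i}\rangle\ge0$ for all $i\in I^c$. The convex cone generated by the vectors $s_i^IB_{J,i}$ thus lies in no closed half-space, so it equals $\mathbb R^J$. Hence $B\,\overline O_{s^I}$ projects onto $\mathbb R^J$.

Lemma A.1(a) gives $B\,C(S_2)\subseteq C(S_3)$. It follows that $S_3$ shatters both $J_1$ and $J_2$.

**Token 4.** By Proposition 3.5, $S_4\supseteq\Sigma(B_{:,J_1})\cup\Sigma(B_{:,J_2})$. The second bad event is that some pattern on $K$ lies in neither $\Sigma(B_{K,J_1})$ nor $\Sigma(B_{K,J_2})$.

For large $n$ we have $\ell-1-k\le0.05(\ell-1)$. The binary entropy of $0.05$ is less than $0.3$, so

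$$
\Pr\big(\operatorname{Bin}(\ell-1,\tfrac12)\ge k\big)\le2^{-0.7(\ell-1)}.
$$

The matrices $B_{K,J_1}$ and $B_{K,J_2}$ are independent. By Lemma C.1 and a union bound over patterns, the bad event has probability at most

$$
2^\ell(\ell+1)^2\,2^{-1.4(\ell-1)}=e^{-\Omega(n)}.
$$

Outside it, $S_4$ shatters $K$ by Lemma A.2(a).

**Token 5.** By Proposition 3.5, $S_5\supseteq\Sigma(B_{:,K})$. The matrix $B^{-1}$ has no zero entry. Let $z(B)$ be the lexicographically first among the sign patterns of its columns. The third bad event is $z(B)\notin\Sigma(B_{:,K})$.

Let $P$ be an independent, uniformly random permutation matrix. Then $PB$ has the same law as $B$. Since $(PB)^{-1}=B^{-1}P^{-1}$ has the same set of columns as $B^{-1}$, we have $z(PB)=z(B)$. Therefore

$$
\Pr\big(z(B)\notin\Sigma(B_{:,K})\big)=\Pr\big(P^{-1}z(B)\notin\Sigma(B_{:,K})\big).
$$

Given $B$, the pattern $P^{-1}z(B)$ is uniform among those with the same number of positive coordinates as $z(B)$. Let $f_w(B)$ be the fraction of patterns with $w$ positive coordinates that are missing from $\Sigma(B_{:,K})$. By Lemma C.1, the last probability is at most

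$$
\sum_{w=0}^n\mathbb E f_w(B)\le(n+1)\Pr\big(\operatorname{Bin}(n-1,\tfrac12)\ge\ell\big)=e^{-\Omega(n)}.
$$

Outside this event, $z(B)\in S_5$.

**Token 6.** Write $z(B)=\operatorname{sign}(B^{-1}e_i)$, where $e_i$ is a coordinate vector. Let $s$ be any pattern with $s_i=1$. For small $\delta>0$, the vector $y=B^{-1}(e_i+\delta s)$ lies in $O_{z(B)}$, and $By\in O_s$. Hence $s\in S_6$. By symmetry, $S_6=\{\pm1\}^n$.

By Lemma A.1(b), a mask-first prompt of length six attains the effective weight $\pi_0\odot\mu$ for every $\mu$. By (2.1) and (2.2), it solves $F_\mu$. None of the three probability bounds depends on the density of the entries, so the constants are absolute. ∎
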